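# Learning to Route at Critical Load—Polylogarithmic Regret Against the Optimal Dynamic Policy

Claude

*Autonomous unpublished manuscript*

***Abstract*— Dispatchers route jobs over a bipartite graph to parallel servers with queues, and a completed job earns a utility that depends on its server. Fu and Modiano obtained $O(\log^3T)$-regret against the optimal dynamic policy under two conditions, one restricting the graph and one excluding critical load. They conjectured that logarithmic regret is possible without either. At critical load the usual benchmarks fail: the static linear program and even the clairvoyant optimum can exceed the optimal dynamic policy by order $\sqrt T$. We therefore compete with the dynamic program itself. For known utilities and unknown arrival and service laws, we give a policy with polylogarithmic regret in every bipartite network, at every load. With unknown utilities the same bound holds, unless a price limit of interacting critical servers is set by a server that the static solution leaves idle. In that case we obtain $O(T^{1/3}\log T)$-regret. The main step is a stability theorem: up to logarithmic factors, the marginal values of a multidimensional critical control problem are Lipschitz in its parameters.**

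***Index Terms*— Queueing analysis, regret, heavy traffic, certainty equivalence.**

## I. INTRODUCTION

Fu and Modiano [1] posed routing to parallel servers as a bandit problem whose arms have queues. A distinctive feature of their formulation is that regret is measured against the best dynamic policy that knows all the parameters. For several dispatchers they proved an $O(\log^3T)$ bound under two conditions. Condition 1 restricts the graph. Condition 2 requires every fully loaded server to be connected, through the optimal flows, to a partly loaded one. They conjectured that neither is needed.

Removing Condition 2 changes the nature of the problem. Groups of servers can then be exactly critically loaded, and their backlogs fluctuate on the scale $\sqrt T$. When work can be moved irreversibly between groups, the optimal policy solves a multidimensional singular control problem. Heavy-traffic theory provides the reduction to such problems [8] and asymptotically optimal policies in one-dimensional cases [9], but higher dimensions are understood only in special cases [10].

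Existing regret analyses avoid this control problem by comparing with a relaxation. The polylogarithmic bounds for general graphs [2], [3] and for related resource models [4] use the static linear program, which is off by order $\sqrt T$ at critical load. In allocation problems with a fixed budget, degeneracy can be handled by comparing with the clairvoyant optimum [6], [7]. Once resources arrive over time, that benchmark can also be off by order $\sqrt T$, as Chen et al. [5] showed for online linear programming. We know of no earlier polylogarithmic regret bound for queueing networks in which both relaxations fail.

Our main result (Theorem 2) is such a bound. If $k$ critical groups interact, our policy has regret $O(\log^{3k+18}T)$. For known utilities there is no condition on the graph or the rates. For unknown utilities we need the few servers that determine the prices of these groups to carry traffic, so that they supply observations. This proves the conjecture of [1], up to the power of the logarithm, in all of those cases. In the remaining case we prove only $O(T^{1/3}\log T)$. Throughout, offered service is assumed to be random and observable.

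The policy is certainty equivalent: it estimates the control problem and acts greedily. As in linear-quadratic control [11], the issue is how estimation errors affect decisions, but here there is no explicit solution to perturb. A parameter error $\varepsilon$ changes the value function by order $\varepsilon\sqrt T$, which is too much. We show (Theorem 1) that it changes the *gradient* near the empty state by only $\varepsilon$ times a polylogarithm. At time $t$ the error is about $t^{-1/2}$, and a decision is needed in a fraction of about $t^{-1/2}$ of the slots. The losses then sum to a polylogarithm.

Section II gives the model. Section III reduces regret to a workload control problem, and Section IV proves the stability theorem. Section V presents and analyzes the policy, and Section VI concludes.

## II. MODEL AND PROBLEM FORMULATION

### A. System Model

There are $N$ dispatchers and $M$ servers, and no vertex of the graph is isolated. In slot $t$, dispatcher $i$ receives $a_i(t)$ jobs and immediately routes them to servers in its neighborhood $\mathcal S_i$. Server $m$ then completes as many waiting jobs as its offered service $c_m(t)$ allows. The queues start empty.

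The variables $a_i(t),c_m(t)$ are bounded positive integers. They are mutually independent and identically distributed over time, with unknown laws and means $\lambda_i,\mu_m$. We make two assumptions that [1] does not state: no $c_m(t)$ is deterministic, and $c_m(t)$ is observed at the end of the slot, for example by running dummy jobs on spare capacity.

A job completed at server $m$ by time $T$ earns $v_m$. It also yields an observation of $v_m$ with independent, centered, 1-sub-Gaussian noise. The $v_m$ are positive and distinct. The regret $R_T$ is the largest expected utility of a nonanticipating policy that knows all laws and utilities, minus that of the learner. The learner knows the graph and $T$.

We write $\Lambda=\log T$ and take $T$ large. Positive constants $c,C$ depend only on the instance and may change from line to line. A quantity is *negligible* if it is $O(T^{-p})$ for every $p$. All our random variables are polynomially bounded, so events of negligible probability can be dropped from expectations.

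### B. Prices and Critical Pools

The static problem is

$$\mathcal P(\lambda,\mu):\quad \max_{x\ge0}\ \sum_i\sum_{m\in\mathcal S_i}v_mx_{im}\quad\text{s.t.}\quad\sum_mx_{im}\le\lambda_i,\quad\sum_ix_{im}\le\mu_m .$$

By duality, its value is the minimum over $0\le y\le v$ of

$$\Phi(y;\lambda,\mu)=\sum_i\lambda_i\max_{m\in\mathcal S_i}y_m+\sum_m\mu_m(v_m-y_m).$$

Let $D$ be the set of minimizers. For any optimal $x$, complementary slackness says that $D$ consists of the $y\in[0,v]$ such that

$$\begin{aligned}&y_m\ge y_{m'}&&\text{if }x_{im}>0\text{ and }m'\in\mathcal S_i,\\&y_m=v_m&&\text{if the constraint of server }m\text{ is slack},\\&y_m=0&&\text{if }m\in\mathcal S_i\text{ and the constraint of dispatcher }i\text{ is slack}.\end{aligned}\tag{1}$$

Each constraint compares a price with another price, with a utility, or with zero. The affine hull of $D$ is therefore given by equalities of these kinds. Group the servers whose prices vary on $D$ into *pools*, two servers sharing a pool when their prices agree throughout $D$. With one coordinate per pool, $D$ is the full-dimensional polytope

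$$D=\{y:\ \underline y\le y\le\bar y,\ \ y_b\ge y_{b'}\text{ whenever }b\succ b'\}.$$

Here $b\succ b'$ means that $b\ne b'$ and $y_b\ge y_{b'}$ on $D$. The numbers $\underline y_b<\bar y_b$ are the extreme values of $y_b$, and $\underline y,\bar y\in D$. We number the pools so that $b\succ b'$ implies $b<b'$, and use the following terms.

- Each of $\underline y_b,\bar y_b$ is zero or the utility of a server. Such a server is a *reference server* of $b$.
- A pool is *linked* if it is comparable under $\succ$ with another pool.
- A server is *idle* if it has zero load in some optimal solution.

Under Condition 2 of [1] there are no pools.

The convex terms of $\Phi$ have a constant sum on $D$, so each is affine there. Thus $\max_{m\in\mathcal S_i}y_m=y_{m(i)}$ on $D$, where $m(i)$ is a maximizer at a relative interior point. It follows that, for $y\in D$,

$$\Phi(y;a(t),c(t))=\Phi_0(t)+y\cdot\xi(t),\qquad \xi_b(t)=\sum_{i:\,m(i)\in b}a_i(t)-\sum_{m\in b}c_m(t),\tag{2}$$

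where $\Phi_0(t)$ is bounded and does not depend on $y$. The $\xi_b(t)$ are independent, nonconstant and integer valued. They have mean zero, because $\Phi(\cdot;\lambda,\mu)$ is constant on $D$. Put $X(t)=\sum_{s\le t}\xi(s)$.

By the *structure* of an instance we mean its pools, their order and dispatchers, and its reference and idle servers.

*Lemma 1:* (i) The optimal solutions of $\mathcal P$ depend on $v$ only through its ordering. (ii) The structure is determined by this ordering and the signs of the numbers $\sum_{i\in A}\lambda_i-\sum_{m\in B}\mu_m$, over all sets $A,B$. (iii) For rates close enough to $(\lambda,\mu)$, the minimum of $\Phi$ is attained on $D$, and every optimal solution gives each non-idle server a load of at least $c$.

*Proof:* Applying an increasing bijection that fixes zero to all prices and utilities preserves (1). This proves (i), and shows that the structure also depends on $v$ only through its ordering.

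A basis of $\mathcal P$ is a forest, and each basic variable is, up to sign, one of the listed numbers. The signs therefore determine the feasible bases and their zero patterns. Through (1), these determine the optimal bases and $D$, which gives (ii).

The piecewise linear function $\Phi(\cdot;\lambda,\mu)$ grows at least linearly with the distance from $D$. A small change of rates adds a function with a small Lipschitz constant, so the minimum stays on $D$. The last claim holds because limits of optimal solutions are optimal. □

### C. Looseness of the Usual Benchmarks

Consider two dispatchers with $\mathcal S_1=\{1,2\}$ and $\mathcal S_2=\{2\}$, and let $\lambda_1=\mu_1$, $\lambda_2=\mu_2$ and $v_1>v_2$. Each server is a pool, and $1\succ2$. When server 2 runs out of work, it can take a job meant for server 1. This pays only if server 1 is unlikely to run out later.

*Proposition 1:* In this example, the expected utility of a clairvoyant router exceeds that of the optimal dynamic policy by $\Omega(\sqrt T)$.

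The proof is in the **Appendix**. The static bound is larger still, so neither benchmark can certify $o(\sqrt T)$-regret here.

## III. PRELIMINARY RESULTS

### A. The Workload Problem

Following the idea of equivalent workload formulations [8], we keep track only of the total backlog of each pool. Let $\kappa(z)=\max_{y\in D}y\cdot z$, a sublinear function. By duality, $\kappa(z)$ is the least cost of changing the backlogs by $z$ using three operations:

- *buying* work for pool $b$ at unit cost $\bar y_b$;
- *selling* work from pool $b$ at unit cost $-\underline y_b$;
- *transferring* work from $b$ to $b'\prec b$ at no cost.

A *workload path* is a sequence $W(t)=W(t-1)+\xi(t)+z(t)\ge0$. Its cost over $n$ slots is $J=\sum_{t\le n}\kappa(z(t))+\kappa(-W(n))$. With $Pf(w)=\mathbb Ef(w+\xi(1))$, define for all real vectors $w$

$$V_0(w)=\kappa(-w),\qquad V_n(w)=\inf_{z:\,w+z\ge0}\{\kappa(z)+PV_{n-1}(w+z)\}.$$

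Induction and Jensen's inequality show that $V_n$ is finite and convex, and that

$$V_n(w)\le\kappa(z)+V_n(w+z)\quad\text{for all }w,z,\tag{3}$$

$$V_n\ge PV_{n-1}\ge V_{n-1},\qquad V_n(w)=PV_{n-1}(w)\quad\text{for }w\ge0.\tag{4}$$

We call $y$ a *price at $w$* if $-y$ is a subgradient of $V_n$ at $w$. By (3), all prices lie in $D$.

A control $z$ at $w$ is *lazy* if $w+z\ge0$, it consists only of purchases and transfers, and every pool that receives work ends at zero. Buying the deficits is one lazy control. A lazy control is *greedy* if its operations cost exactly $V_n(w)-V_n(w+z)$.

*Lemma 2:* A greedy control exists for every $n\ge0$ and $w$. If $y$ is a price at $w$, a greedy control buys at $b$ only if $y_b=\bar y_b$, and transfers from $b$ to $b'$ only if $y_b=y_{b'}$.

*Proof:* We have $V_n(w)=\inf_{w+z\ge0}\{\kappa(z)+V_n(w+z)\}$. Take any feasible $z$ and a cheapest set of operations for it. Reduce their amounts as far as feasibility allows. The result is lazy, and by (3) it is no worse.

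A lazy control has inflows $I_b\le|w_b|+\sum_{b'>b}I_{b'}$. These are bounded, so the infimum is attained. Finally, a greedy control costs $V_n(w)-V_n(w+z)\le y\cdot z$, while each operation costs at least its value under $y$. Equality must hold for every operation used. □

*Lemma 3:* A workload path with lazy controls satisfies

$$\sum_{j=s+1}^t|z(j)|\le C\max_b\max_{s\le j\le t}\,[X_b(s)-X_b(j)],\tag{5}$$

where $C$ depends only on the number of pools. If it is also adapted, then for $h,s\ge1$,

$$\mathbb E\,\#\{t<h:W_b(t)\le s\}\le Cs\sqrt h,\qquad \mathbb E\Big(\sum_{t<T}\frac1{1+W_b(t)}\Big)^4\le C(\Lambda\sqrt T)^4.\tag{6}$$

*Proof:* Let $I_b$ be the inflow to $b$ during $(s,t]$. At the last slot $j$ in which $b$ receives work, $W_b(j)=0$. Hence $I_b\le X_b(s)-X_b(j)+\sum_{b'>b}I_{b'}$, and downward induction on $b$ gives (5).

For (6), assume $s\le\sqrt h$ and let $|\xi_b|\le C_1$. Put $\varphi(x)=([s+C_1-x]^+)^2$. Adding the noise does not decrease the conditional mean of $\varphi(W_b)$, and increases it by $\operatorname{Var}\xi_b$ when $W_b\le s$. A control changes $\varphi$ by at most $Cs|z|$. Since $\varphi\le Cs^2$, and since (5) bounds the expected total control by $C\sqrt h$, the first bound follows.

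Summing over dyadic $s$ shows that, at any time, the remaining part of the sum in (6) has conditional mean at most $C\Lambda\sqrt T$. Expanding the fourth power and conditioning four times (Khasminskii's argument) gives the second bound. □

For an adapted path and a horizon $n$, define the *errors*

$$e_t=\kappa(z(t))+V_{n-t}(W(t))-V_{n-t}(W(t-1)+\xi(t))\ \ge0 .$$

By (4), every stopping time $\sigma\le n$ satisfies

$$\mathbb E\Big[\sum_{t\le\sigma}\kappa(z(t))+V_{n-\sigma}(W(\sigma))\Big]=V_n(W(0))+\mathbb E\sum_{t\le\sigma}e_t.\tag{7}$$

### B. Bounds on Utility

*Proposition 2:* Every nonanticipating policy has expected utility at most $T\,\mathbb E\Phi_0(1)-V_T(0)$.

*Proof:* Let $Q(t)$ be the vector of queue lengths. For server prices $0\le y\le v$, the utility earned in slot $t$ is at most $\Phi(y;a(t),c(t))-\sum_my_m(Q_m(t)-Q_m(t-1))$. Put $W_b=\sum_{m\in b}Q_m$, use (2), minimize over $D$ in each slot, and sum over slots.

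The terms of the servers outside the pools telescope to a nonpositive number. Also $\kappa(-W(T))\le0$. The utility is therefore at most $\sum_t\Phi_0(t)-J$, and $\mathbb EJ\ge V_T(0)$ by (7). □

Call a sample path *typical* if, over every interval of $h\le T$ slots within the horizon, each arrival and service total is within $\Lambda\sqrt h$ of its mean. Atypical paths have negligible probability. On typical paths, (5) shows that every lazy path satisfies

$$|W(t)-W(s)|\le\Gamma\Lambda\sqrt{t-s}\qquad(s\le t),\tag{8}$$

where $\Gamma$ depends only on $N$ and $M$. Let $\ell=\lceil\Lambda^3\rceil$, and let $T'\le T$ be a multiple of $\ell$.

*Proposition 3:* Suppose the structure and the ordering of utilities are known. There is a routing rule that reads a workload path $W(0)=0,\dots,W(T')$ as it is produced and has the following properties on typical paths satisfying (8). It earns at least $\sum_{t\le T'}\Phi_0(t)-J-C\ell$. Each non-idle server completes at least $ct-C\ell$ jobs by slot $t$.

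*Proof:* We first spread the final sale over time. Let

$$Y_b(t)=\max_{s\le t}\big[W_b(s)-\Gamma\Lambda\sqrt{T'-s}\big]^+,\qquad\tilde W=W-Y.$$

By (8), $\tilde W\ge0$ and $\tilde W(T')=0$. Over $\ell$ slots, $\tilde W$ changes by $O(\Lambda\sqrt\ell)=o(\ell)$. Its cost is at most $J$, because $Y$ is nondecreasing and $\kappa(-w)=-\underline y\cdot w$ for $w\ge0$. Set $q_m=\tilde W_b$ for one server $m$ in each pool $b$, and $q_m=0$ for all other servers.

Divide time into frames of $\ell$ slots. After each frame, solve $\mathcal P(\hat a,\hat c+\Delta q)$, where $\hat a,\hat c$ are the frame's totals and $\Delta$ denotes change over the frame. Call the solution the frame's *plan*. By Lemma 1(i), the ordering suffices to compute it. By Lemma 1(iii) and (2), its value is

$$\sum_{t\in\text{frame}}\Phi_0(t)+v\cdot\Delta q-\kappa(\Delta\tilde W-\Delta X).$$

These values sum to at least $\sum_t\Phi_0(t)-J$.

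The plans are executed with a delay, as in tracking algorithms [12]. Each dispatcher has one option per neighboring server. It also has a spare option, whose planned amount is the unused arrivals and whose jobs go to any neighbor. Each arriving job takes the option with the largest deficit, meaning planned minus executed. A dispatcher's deficits sum to a number in $[-C\ell,0]$. So each stays above $-C\ell-1$, and hence all are $O(\ell)$.

The number of completions at a server by slot $t$ is the minimum over $s\le t$ of its input by $s$ plus its offered service in $(s,t]$. Since $q\ge0$ and $q(T')=0$, the input planned for the frames after any frame boundary is at most the service offered in those frames. So all but $O(\ell)$ of the planned jobs are completed by $T'$. The last claim follows from the same formula, since each plan gives a non-idle server at least $c\ell$ jobs. □

## IV. REGULARITY OF THE VALUE FUNCTION

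The functions $\kappa$ and $V_n$ split into a sum over the connected components of $\succ$. On an unlinked pool, the only lazy control is to buy the deficit, so it is greedy whatever the parameters. We therefore keep only the $k\ge1$ linked pools in this section. Put

$$L=T^{-1/2},\qquad r=\Lambda^{-3}.$$

### A. Curvature Bounds

*Lemma 4:* We have $V_{n+1}-V_n\le C/\sqrt{n+1}$. For every $w$, every price $y$ at $w$ and every $z$,

$$0\le V_n(w+z)-V_n(w)+y\cdot z\le C(1+|z|^2)/\sqrt{n+1}.\tag{9}$$

*Proof:* Buying the deficits gives $V_n(0)\le C\sqrt n$. The first claim for $n=0$ follows from (3). For $n\ge1$ we use leave-one-out averaging.

Given $n+1$ slots, ignore slot $j$. On the other $n$ noises, run an optimal path from $w$ and add $1/n$ times an optimal path from $0$. The sum is nonnegative after each control and ends at zero. It carries each retained noise with weight $1+1/n$, and its expected cost is at most $V_n(w)+V_n(0)/n$. Now average over the $n+1$ choices of $j$. Every noise gets weight one, so the average is feasible and adapted for the problem with $n+1$ slots. Thus $V_{n+1}(w)\le V_n(w)+C/\sqrt n$.

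Let $f(z)$ be the middle expression in (9). It is nonnegative and convex, and (4) gives $\mathbb Ef(\xi)\le C/\sqrt{n+1}$. The convex hull of the support of $\xi$ contains $[-1,1]^k$, so $f\le C/\sqrt{n+1}$ on that cube. This holds at every $w$, so it bounds all second differences of $V_n$ with steps of length at most one. Summing them twice over $\lceil|z|\rceil$ equal steps gives (9). □

From now on, horizons lie in $[T/20,T]$ unless stated otherwise. We measure the distance between two states by the *Jensen gap*

$$K_n(x,x')=\tfrac12V_n(x)+\tfrac12V_n(x')-V_n\big(\tfrac{x+x'}2\big)\ge0.$$

By convexity, it does not increase when $[x,x']$ is replaced by a subsegment. For prices $y,y'$ at $x,x'$,

$$K_n(x,x')\le CL(1+|x-x'|^2),\qquad|y-y'|^2\le CL\,(K_n(x,x')+L).\tag{10}$$

The first bound is immediate from (9). The second is the usual co-coercivity argument: apply (9) to the right side of $2V_n(\frac{x+x'}2)\le V_n(x+z)+V_n(x'-z)$, and optimize over $z$. Consequently, for bounded $a$,

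$$\big|V_n(x'+a)-V_n(x+a)-V_n(x')+V_n(x)\big|^2\le CL\,(K_n(x,x')+L).\tag{11}$$

*Lemma 5:* A price $y$ at $w\ge0$ satisfies, for each $j$,

$$\bar y_j-y_j\le CL\big(1+\max_{b\le j}w_b\big),\qquad (y_j-\underline y_j)\,w_j\le C\sqrt T.$$

*Proof:* Replace the first $j$ coordinates of $w$ by $-1$, and let $\tilde y$ be a price at the new state. A greedy control sends work to every pool $b\le j$. By Lemma 2, either $\tilde y_b=\bar y_b$, or $\tilde y_b=\tilde y_{b'}$ for some $b'\succ b$. Induction on $b$ gives $\tilde y_b=\bar y_b$ for all $b\le j$. Now (10) gives the first bound. The second follows from $C\sqrt T\ge V_n(0)\ge V_n(w)+y\cdot w\ge(y-\underline y)\cdot w$. □

Call $x$ *interior* if $r\sqrt T\le x_b\le\sqrt T$ for all $b$. At such states the Jensen gap controls Euclidean distance.

*Lemma 6:* If $n\ge T/4$, $x$ is interior and $|x'-x|\le2\sqrt T$, then

$$|x'-x|^2\le Cr^{-k-2}\big(\sqrt T\,K_n(x,x')+1\big).$$

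*Proof:* Let $\delta=r(x'-x)/4$, and write $K_j(z)$ for $K_j(z,z+\delta)$. It suffices to prove $K_n(x)\ge cr^kL|\delta|^2$ when $|\delta|$ exceeds a large constant. By (4) and nonnegativity,

$$K_j(z)\ge\mathbb E\big[K_{j-h}(z+X(h));\ z_b+X_b(t)\ge r\sqrt T/2\text{ for all }b\text{ and }t\le h\big].\tag{12}$$

We find a ball on which the gap is large, and then reach that ball from $x$.

*The first step.* Let $n'=\lfloor T/16\rfloor$ and $\psi(z)=V_{n'}(z+\delta)-V_{n'}(z)$. Let $z^j$ have its first $j$ coordinates equal to $\alpha\sqrt T$ and the others equal to $\sqrt T/\alpha$. Lemma 5 and (9) give

$$\psi(z^{j-1})-\psi(z^j)=(\bar y_j-\underline y_j)\delta_j+O((\alpha+r)|\delta|).$$

Choose $j$ to maximize $|\delta_j|$, and fix $\alpha$ small. This difference then has magnitude at least $c|\delta|$.

Let $h=\lfloor\eta T\rfloor$ for a small constant $\eta$. Until $\eta$ is fixed, the constants do not depend on it. The segment $[z^{j-1},z^j]$ contains points $z_1,z_2$ with $|z_1-z_2|\le\sqrt h$ and $|\psi(z_1)-\psi(z_2)|\ge cL|\delta|\sqrt h$. By (10) and (11), a bounded step changes $\psi$ by at most $CL|\delta|$. The separation therefore persists, with a smaller $c$, between balls of radius $c\sqrt h$ around $z_1$ and $z_2$.

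If $|z-z_1|\le\sqrt h$, the central limit theorem puts $z+X(h)$ in each ball with probability at least $c$. Hence

$$cL^2|\delta|^2h\le\operatorname{Var}\psi(z+X(h))\le ChL\big(\mathbb EK_{n'}(z+X(h))+L\big).$$

The upper bound combines (11) with the Efron–Stein inequality [13], which bounds a variance by half the sum of the mean squared changes from resampling one independent input. Thus $\mathbb EK_{n'}(z+X(h))\ge cL|\delta|^2$.

The event in (12) fails with probability at most $C\eta$, by Kolmogorov's inequality, and $K_{n'}\le CL|\delta|^2$ everywhere. Fixing $\eta$ small, we obtain $K_{n'+h}(z)\ge cL|\delta|^2$ whenever $|z-z_1|\le\sqrt h$.

*The second step.* Apply (12) from $x$, with $n-n'-h\ge T/8$ steps. It remains to show that the walk stays above $r\sqrt T/2$ and ends in this ball with probability at least $cr^k$. The coordinates are independent, so consider one of them, starting at height $d\ge r\sqrt T/2$ above that level.

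Suppose $d<\beta\sqrt T$ for a small constant $\beta$. By optional stopping, the height reaches $\beta\sqrt T$ before zero with probability at least $d/(2\beta\sqrt T)$, and the mean exit time is at most $Cd\beta\sqrt T$. By Markov's inequality, for small $\beta$ it does so within $T/16$ steps with probability at least $cr$. From a height of at least $\beta\sqrt T$, Donsker's theorem gives probability at least $c$ of surviving and ending within $\sqrt{h/k}$ of the target coordinate. □

### B. Perturbing the Model

A second model is *$\varepsilon$-close* to the true one if the following hold.

- Its noise coordinates are independent and have mean zero.
- They have the same supports as the true ones, with probabilities differing by at most $\varepsilon$.
- Its price limits use the same reference servers, with utilities differing by at most $\varepsilon$.

We mark its objects by primes. For small $\varepsilon$, Lemmas 2–5 apply to it with uniform constants, and $|\kappa(z)-\kappa'(z)|\le C\varepsilon|z|$. Put

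$$u_n=V_n-V_n',\qquad g_n=(P-P')V_n'.$$

Under the true noise law, the analogue of (7) is

$$\mathbb E\Big[\sum_{t\le\sigma}\kappa'(z(t))+V'_{n-\sigma}(W(\sigma))\Big]=V'_n(W(0))+\mathbb E\sum_{t\le\sigma}\big[e'_t+g_{n-t}(W(t-1))\big].\tag{13}$$

Let $d_b$ be the greatest common divisor of the differences between values of $\xi_b$. Let $\Delta_b$ be the forward difference with step $d_b$ in coordinate $b$. The two laws of $\xi_b$ have equal mass and mean, so the generating polynomial of their difference, on this lattice, has a double root at one. Changing one coordinate at a time gives

$$(P-P')f(w)=\sum_b\sum_{|z|\le C}\gamma_{b,z}\,\Delta_b^2f(w+z),\qquad\sum_{b,z}|\gamma_{b,z}|\le C\varepsilon.\tag{14}$$

In particular, (9) gives $|g_n|\le C\varepsilon/\sqrt{n+1}$ for every $n\ge0$.

*Lemma 7:* For $w\ge0$, we have $|u_n(w)|\le C\varepsilon(\sqrt T+|w|)$. The same bound holds for $\mathbb E\sum_{t\le n}e_t$ along a path from $w$ that is greedy for $V'$.

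*Proof:* Apply (13) with $\sigma=n$ to that path. By (5) and the bound on $g$, we get $V_n(w)\le\mathbb EJ\le V_n'(w)+C\varepsilon(\sqrt T+|w|)$. Exchanging the two models gives the first claim, and (7) then gives the second. □

The next lemma uses the smoothing effect of the noise away from the boundary. Part (a) is stated in terms of the Jensen gap, which is what we can control along trajectories.

*Lemma 8:* Let $n\ge T/4$ and $\varepsilon\ge L$.

(a) If $x,x'\ge0$ and $d$ is the smallest of their coordinates, then

$$|g_n(x')-g_n(x)|\le C\varepsilon\Lambda^2\Big(\frac1{1+d}+L\Big)\sqrt{L\,(K'_n(x,x')+L)}.$$

(b) If $x$ is interior, $x'\ge0$ and $|x'|\le\sqrt T$, then $|u_n(x')-u_n(x)|\le C\varepsilon\Lambda^2r^{-1}|x'-x|$.

*Proof:* We begin with two facts. First, suppose all coordinates of $w$ are at least $s/2$, and $h\le s^2/\Lambda^2$ with $s\le\sqrt T$. A walk from $w$ leaves the orthant within $h$ steps with negligible probability. By (4), up to negligible errors,

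$$V_n(w)=P^hV_{n-h}(w),\qquad V'_n(w)=P'^hV'_{n-h}(w).\tag{15}$$

Second, let $S$ be a sum of $h\ge1$ independent steps, each having one of the two laws. If $f=O(T)$ on the points involved, then up to a negligible error,

$$|\mathbb E\Delta_bf(S)|\le\frac{C\Lambda}{\sqrt h}\max_{|z|\le C}\mathbb E|f(S+z)|.\tag{16}$$

This is trivial for $h\le C\Lambda^2$. Otherwise we use the standard extraction of a Bernoulli part. Since $d_b$ is a bounded integer combination of differences of values, it suffices to treat a shift by the difference of two values of $\xi_b$.

Among the steps with the more frequent law, mark those whose coordinate $b$ takes one of these two values. Condition on everything except which of the two values the marked steps take. Their number $h'$ is at least $ch$, except with negligible probability. The number taking the larger value is binomial, with weights $\pi_j$. Within $\Lambda\sqrt{h'}$ of its mean we have $|\pi_{j-1}/\pi_j-1|\le C\Lambda/\sqrt{h'}$, and the other weights are negligible. Summation by parts gives (16).

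For (a), replace $d$ by $\min\{d,\sqrt T\}$. If $d<\Lambda$, the claim follows from (14) and (11). Otherwise, take $h=\lfloor d^2/\Lambda^2\rfloor$ and $\psi(z)=V'_{n-h}(x'+z)-V'_{n-h}(x+z)$. By (14) and (15), up to a negligible error,

$$g_n(x')-g_n(x)=\sum_{b,z}\gamma_{b,z}\,\mathbb E\Delta_b^2\psi(z+S),$$

where $S$ consists of $h$ primed steps. Apply (16) to one difference and (11) to the other. This bounds the right side by

$$C\varepsilon\Lambda h^{-1/2}\sqrt{L\,\big(\mathbb EK'_{n-h}(x+S,x'+S)+L\big)}.$$

By (15), the expectation equals $K'_n(x,x')$ up to a negligible error. This proves (a).

For (b), Lemma 7 suffices if $|x'-x|\ge r\sqrt T/2$. Otherwise take $h=\lfloor r^2T/\Lambda^2\rfloor$. At points whose coordinates lie in $[r\sqrt T/2,2\sqrt T]$, (15) gives, up to a negligible error,

$$u_n=P^hu_{n-h}+\sum_{j=0}^{h-1}P^jP'^{\,h-1-j}g_{n-h}.$$

By (16) and Lemma 7, on the segment $[x,x']$ we have $|\Delta_bu_n|\le C\Lambda h^{-1/2}(\varepsilon\sqrt T+h\varepsilon L)\le C\varepsilon\Lambda^2/r$. By (9) and $L\le\varepsilon$, the prices of the two models there differ by at most $C\varepsilon\Lambda^2/r$. Integrating along the segment proves (b). □

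### C. Stability of Prices

*Theorem 1:* Let $n\in[T/2,T]$ and $L\le\varepsilon\le r$. Let $w\ge0$ satisfy $|w|\le r\sqrt T$. If $y$ and $y'$ are prices at $w$ in the true model and in an $\varepsilon$-close model, then

$$|y-y'|\le C\varepsilon\Lambda^{3k+16}.$$

*Proof:* It suffices to show that

$$u_n(x')-u_n(x)\le C\varepsilon^2\sqrt T\,\Lambda^{3k+16}\tag{17}$$

whenever $x,x'\ge0$ have norm at most $2r\sqrt T$ and $|x'-x|\le\varepsilon\sqrt T$. Indeed, apply (17) in both orders to $w$ and the point obtained by adding $\varepsilon\sqrt T$ to one coordinate, and then use (9).

We couple two greedy paths, one for each model. Their errors bound their Jensen gap, and the square root of the gap in turn bounds the errors. Combining the two estimates gives a bound that is quadratic in $\varepsilon$.

*The first step: coupling.* Drive both paths by the same true noise. The path $W$ starts at $x$ and is greedy for $V$. The path $W'$ starts at $x'$ and is greedy for $V'$. Put $\delta(t)=W'(t)-W(t)$. Let $\tau$ be the first time at which all coordinates of $W$ are at least $r\sqrt T$, capped at $\lceil r^2T\rceil\lceil\Lambda^2\rceil$.

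Consider a block of $\lceil r^2T\rceil$ slots. With probability at least $c$, every coordinate of $X$ rises by a large multiple of $r\sqrt T$ without falling more than $r\sqrt T$ below its starting value. By (5), $\tau$ has then occurred by the end of the block. So the level is reached by the cap, except with negligible probability. On typical paths, $W$ and $W'$ have norm $O(\sqrt T/\Lambda)$ until $\tau$. We may therefore treat $W(\tau)$ as interior.

Let $\mathcal E$ be the expected sum, up to $\tau$, of the errors $e_t$ of $W'$ and the errors $e'_t$ of $W$. Let $G$ be the expected sum, over $t\le\tau$, of the oscillation of $g_{n-t}$ on the segment $[W(t-1),W'(t-1)]$. Put

$$B=\varepsilon^2\sqrt T+\mathcal E+G,$$

which is finite and at least $L$. Subtract (13) from (7) for each path, and compare the two paths. This gives

$$u_n(x')-u_n(x)+\mathcal E\le G+\mathbb E\big[u_{n-\tau}(W'(\tau))-u_{n-\tau}(W(\tau))\big]+\mathbb E\sum_{t\le\tau}\big[(\kappa-\kappa')(z'(t))-(\kappa-\kappa')(z(t))\big].\tag{18}$$

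*The second step: errors bound gaps.* Let $K(t)$ and $K'(t)$ be the Jensen gaps between $W(t)$ and $W'(t)$ for $V_{n-t}$ and $V'_{n-t}$. Apply (7) and (13) to $W$, $W'$ and their average, with weights $\frac12,\frac12,-1$. The costs are convex and the errors of the average are nonnegative. By (10), the initial gaps are at most $C\varepsilon^2\sqrt T$. Hence, for every stopping time $\sigma\le\tau$,

$$\mathbb EK(\sigma)\le CB,\qquad\mathbb EK'(\sigma)\le CB.\tag{19}$$

*The third step: gaps bound the right side of (18).* Let $K^*=L+\max_{t\le\tau}K'(t)$. Stopping at the first passage of a level $a$ gives $\mathbb P(K^*\ge a)\le CB/a$. Thus $\mathbb E(K^*)^{2/3}\le CB^{2/3}$.

Apply Lemma 8(a) to subsegments. Changing the horizon by one changes a gap by at most $CL$, by Lemma 4. With $d(t)$ the smallest coordinate of the two paths, we obtain

$$G\le C\varepsilon\Lambda^2\sqrt L\;\mathbb E\Big[\sqrt{K^*}\sum_{t<\tau}\Big(\frac1{1+d(t)}+L\Big)\Big]\le C\varepsilon\Lambda^3T^{1/4}\sqrt B.$$

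The last inequality uses (6) and Hölder's inequality with exponents $4/3$ and $4$.

Next, Lemma 6 and (19) give $\mathbb E|\delta(\tau)|\le Cr^{-(k+2)/2}T^{1/4}\sqrt B$. By Lemma 8(b), the second term on the right of (18) is at most $CA\sqrt B$, where

$$A=\varepsilon T^{1/4}\Lambda^2r^{-(k+4)/2}=\varepsilon T^{1/4}\Lambda^{3k/2+8}.$$

Finally, by Lemma 5 and (10), the prices used by either path until $\tau$ are within $O(1/\Lambda)$ of the upper limits in its own model. By Lemma 2, transfers occur only between pools whose upper limits have the same reference server. Every control of either path therefore satisfies both $\kappa(z)=\bar y\cdot z$ and $\kappa'(z)=\bar y'\cdot z$. The last sum in (18) thus equals $(\bar y-\bar y')\cdot(\delta(\tau)-\delta(0))$, whose mean is also at most $CA\sqrt B$.

Since $\varepsilon^2\sqrt T\le A\sqrt B$, these bounds give $u_n(x')-u_n(x)+B\le CA\sqrt B$. Maximizing $CA\sqrt B-B$ over $B\ge0$ proves (17). □

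## V. ROUTING POLICY

The policy simulates a workload path on the observed noise and lets the real network follow it.

**Algorithm 1** The Certainty-Equivalent Workload Policy

1. For $\ell$ slots, send jobs to the servers in rotation. Order the servers by their mean observations.
2. Estimate each number in Lemma 1(ii) from these slots, and treat it as zero if its estimate has magnitude at most $\Lambda^{-1/4}$. Compute the structure.
3. If the utilities are known, or no reference server of a linked pool is idle, set $t_1=\lfloor T/\Lambda^{10}\rfloor$. Otherwise continue the rotation for $\lceil T^{1/3}\rceil$ slots and set $t_1=\lfloor\sqrt T\rfloor$.
4. Restart the clock with $W(0)=0$. Let $T'$ be the largest multiple of $\ell$ that fits in the remaining time.
5. For $t=1,\dots,T'$, add $\xi(t)$ to $W(t-1)$ and apply a control.
   - If $t\le\sqrt T$, buy the deficits.
   - Otherwise, estimate a model from the data through slot $\min\{t-1,t_1\}$. For each $\xi_b$, use the mean-zero law on the observed values that is closest to the empirical law. For each unknown utility, use its sample mean. Apply a greedy control for this model's $V'_{T'-t}$.
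6. Meanwhile, route the real jobs by the rule of Proposition 3.

If the estimated model in Line 5 is invalid, the policy buys the deficits. If any other step is undefined, it routes arbitrarily.

*Theorem 2:* Consider any instance of Section II-A, and let $k\le M$ be its number of linked pools.

(i) If the utilities are known, or no reference server of a linked pool is idle, Algorithm 1 has $R_T=O(\log^{3k+18}T)$. If $k=0$, it has $R_T=O(\log^3T)$.

(ii) In the remaining case, it has $R_T=O(T^{1/3}\log T)$.

*Proof:* Each round of the rotation yields an observation from every server. Except with negligible probability, the estimates in Lines 1 and 2 therefore have error $O(\Lambda^{-1/2})$. For large $T$, the ordering and all the signs, including the zeros, are then correct. By Lemma 1, so is the structure. We condition on this event, which is independent of the later noise.

The simulated path is adapted and lazy. Propositions 2 and 3, the inequality $V_T(0)\ge V_{T'}(0)$, and (7) give

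$$R_T\le\mathbb E\sum_{t\le T'}e_t+O(\ell+T-T').\tag{20}$$

Unlinked pools contribute no error, which settles the case $k=0$.

By (5), each control is bounded. A lazy control at a nonnegative state is zero. So $e_t=0$ unless some $W_b(t-1)\le C$. By (6), the expected number of such slots in $[s,2s]$ is at most $C\sqrt s$. We now consider three periods for part (i).

*The first period, $t\le\sqrt T$.* The control is a purchase. Convexity and Lemma 5 give $e_t\le CL(1+|W(t)|)$. By (8), this is at most $C\Lambda/\sqrt t$ on typical paths.

*The second period, $\sqrt T<t\le t_1$.* By Proposition 3, every non-idle server has supplied at least $ct$ observations. Hoeffding's inequality and a union bound over sample sizes show that the estimated model is $\varepsilon_t$-close, with $\varepsilon_t=C\Lambda/\sqrt t$, except with negligible probability. Also, (8) gives $|W(t)|\le C\sqrt T/\Lambda^4\le r\sqrt T$. The control is greedy for the estimate, so

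$$e_t=(\kappa-\kappa')(z(t))+u_{T'-t}(W(t))-u_{T'-t}(W(t)-z(t)).$$

Theorem 1 and (9) now give $e_t\le C\Lambda^{3k+17}/\sqrt t$.

Each dyadic interval in the first two periods thus contributes $O(\Lambda^{3k+17})$ to (20), and there are $O(\Lambda)$ such intervals.

*The third period, $t>t_1$.* The model is now fixed, and it is $O(\Lambda^6/\sqrt T)$-close. By Lemma 7, this period contributes $O(\Lambda^6)$. This completes part (i).

For part (ii), the first period contributes $O(\Lambda^2)$ and the second is empty. The longer rotation makes the fixed model $O(\Lambda T^{-1/6})$-close. Lemma 7 bounds the third period by $O(\Lambda T^{1/3})$, and $T-T'=O(T^{1/3})$. □

*Remark:* (i) The case $k=0$ includes every graph under Condition 2 of [1]. It also includes a single dispatcher at every load, since each pool has its own dispatchers. (ii) With unknown utilities, the polylogarithmic bound covers every instance without idle servers, including the example of Proposition 1. (iii) As in [1], the bounds are instance dependent. Rounding small estimates to zero in Line 2 is the device behind Hodges' superefficient estimator, and we claim no uniformity over nearly critical instances. (iv) The policy solves a $k$-dimensional convex dynamic program, and we make no claim about its running time.

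## VI. CONCLUSION

Critical load makes the static benchmark unattainable, and can do the same to the clairvoyant one. It does not prevent a learner with unknown traffic from coming within a polylogarithm of the optim dynamic policy. The same holds for unknown utilities whenever the relevant servers carry traffic. We have not determined the best power of the logarithm. Nor have we determined the optimal regret when a reference server is idle and must be explored deliberately.

## APPENDIX: PROOF OF PROPOSITION 1

In the example, $D=\{y:0\le y_2\le y_1\le v_1,\ y_2\le v_2\}$. At a cost of $O(\ell)$, assume that $\ell$ divides $T$. Let $W$ be a greedy path from zero, so that $\mathbb EJ=V_T(0)$. Fix a large constant $H$. By Donsker's theorem, with probability at least $c$, each coordinate of $X/\sqrt T$ stays within one of the piecewise linear path through

$$(0,0),\quad(H,0),\quad(H,-5),\quad(-H,-5)$$

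at times $0,T/3,2T/3,T$. Work on this event.

The cumulative inflow to pool 2 is the running maximum of $-X_2$. It is at most $6\sqrt T$ overall, and it grows by at least $3\sqrt T$ in the middle third. During that third, $W_1\ge(H-7)\sqrt T$. For large $H$, Lemma 5 and (10) then give $y_2\le y_1<v_2$. By Lemma 2, all the inflow in the middle third consists of transfers.

Pool 1 buys at most $7\sqrt T$ by time $2T/3$, and at least $(H-1)\sqrt T$ by time $T$. It therefore buys at least $\sqrt T$ in the last third.

A clairvoyant can replace $\sqrt T$ of these transfers by purchases at pool 2, and cancel $\sqrt T$ of the later purchases at pool 1. The new path is nonnegative and has the same final state. On typical sample paths it satisfies (8) with a larger $\Gamma$. Its cost is lower by at least $(v_1-v_2)\sqrt T$.

Outside the event, leave the path unchanged. Proposition 3 is a pathwise statement, so the clairvoyant earns at least $T\,\mathbb E\Phi_0(1)-V_T(0)+c\sqrt T-O(\ell)$ in expectation. Comparison with Proposition 2 completes the proof. □
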